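\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}

\newmdtheoremenv{claim}{Claim}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\gt}{\mathtt{gt}}
\newcommand{\hP}{\hat P}

\title{A Short Proof of a Corrected MSE Gap Bound\\ for Learned Parameter-Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariance can be discovered by selecting a parameter-sharing scheme on a
validation set. The main theorem of \citet{yeh} bounds, for Gaussian data, the
gap in mean squared error (MSE) between the selected scheme and the true one.
We show that this theorem is false as stated, so it has no proof at full
strength, and we prove a corrected version in a few lines. For the selection
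rule analyzed in the published proof, the bound holds under the original
hypotheses once it is doubled. It holds unchanged at an explicit higher
confidence level. The argument needs one comparison with the true scheme and
Markov's inequality. For the bi-level program itself, a similar argument gives
a bound with the optimal coefficient on the confidence term.
\end{abstract}

\section{INTRODUCTION}
Tying the parameters of a model makes it equivariant. When the right ties are
unknown, \citet{yeh} propose to learn them: fit every sharing scheme on a
training set, keep the best one on a validation set, and refit it on all the
data. Their main guarantee (their Claim~2) is a high-probability bound $B$ on
the MSE gap between this scheme and the true one. We recall $B$ in
Eq.~\eqref{eq:B}.

The published proof uses two nested three-term decompositions and a tail bound
derived from \citet{laurent}. One step, in their Appendix~B, applies the reverse
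triangle inequality to squared norms, in the form
$\norm{a}^2-\norm{b}^2\le\norm{a-b}^2$. This fails for $a=2b\ne0$. The omitted
cross term is large enough to invalidate the statement as well as its proof.
We therefore look for a simple proof of a true statement that is close to the
published one.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
\item For the rule analyzed in the published proof, we prove the bound $2B$
for all parameters allowed in the original statement. The same calculation
gives $B$ itself when the failure probability is below an explicit threshold
(Claim~\ref{c:main}). It needs neither decomposition and no external tail bound.
\item We treat the bi-level program itself by the triangle inequality
(Claim~\ref{c:hold}).
\item We show that a correction is necessary. The bound $B$ fails for both
rules in dimension two (Claim~\ref{c:false}). For the bi-level program it fails
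for every true scheme of rank at least two, whenever less than $1/17$ of the
data is used for training (Claim~\ref{c:sharp}).
\end{enumerate}

\section{RELATED WORK}
We first place the problem in context and then credit the tools that we use.

\medskip\noindent\textbf{Learning Parameter-Sharing.}
\citet{ravanbakhsh} construct equivariant layers by tying weights.
\citet{zhou}, \citet{yeh} and \citet{linden} learn the ties from data. The
model, the selection rules and the form of the bound studied here are all due
to \citet{yeh}. We know of no other proof or earlier correction of their bound.

\medskip\noindent\textbf{Hold-Out Selection.}
Comparing an empirical minimizer with the truth is the usual first step in the
analysis of least squares \citep{geer}. Absorbing the cross term into a leading
constant above one is standard for data splitting \citep{gyorfi,wegkamp}. The
triangle inequalities in Claim~\ref{c:hold} follow the classical argument for
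minimum distance estimates \citep{devroye}. Eq.~\eqref{eq:mgf}, which we verify
directly, is a case of Gaussian concentration \citep{boucheron}. We claim no
novelty for these techniques.

\medskip\noindent\textbf{Leading Constant One.}
\citet[Theorem~2.1]{rigollet} show that selecting from a general dictionary
cannot achieve both leading constant one and a fast remainder. \citet{feng}
obtain leading constant one for validation, at the price of a geometric-mean
cross term. These results explain why trouble should be expected, but they do
not cover the question of whether $B$ holds for sharing schemes. Our examples
answer that question.

\section{PRELIMINARIES}
\noindent\textbf{Sharing Schemes.}
A scheme is a matrix $A\in\{0,1\}^{K\times K}$ with a single one in each row.
We identify it with the orthogonal projector $P$ onto its column space. Every
such $P$ fixes the constant vectors, and the projector $J$ onto the constant
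vectors is the fully shared scheme.

We observe $n$ independent samples from $\mathcal N(\theta,\sigma^2I)$, where
$\theta=A_\gt\psi_\gt$. The true scheme has projector $P_\gt$ and rank $k$, and
$P_\gt\theta=\theta$. The data are split into $t=rn$ training samples with mean
$x$ and $v=(1-r)n$ validation samples with mean $y$, where $0<r<1$. The errors
\[
\xi=x-\theta\sim\mathcal N(0,\sigma^2I/t),\qquad
z=y-\theta\sim\mathcal N(0,\sigma^2I/v)
\]
are independent. If $w$ is the mean of $m$ samples, the maximum likelihood
estimate under $P$ is $Pw$. For fixed $P$ and $a$, expanding the square gives
\begin{equation}\label{eq:bv}
\E\norm{Pw-a}^2=\norm{P\theta-a}^2+\sigma^2\rk(P)/m .
\end{equation}

\noindent\textbf{Selection Rules.}
The validation loss of $Px$ equals $v\norm{Px-y}^2$ plus a term free of $P$.
The bi-level program of \citet{yeh} is therefore the \emph{hold-out rule}
\begin{equation}\label{eq:H}
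\hP\in\arg\min_P\ \norm{Px-y}^2. \tag{H}
\end{equation}
Their analysis replaces this loss by its expectation over the training set,
which they call $\widehat{\mathrm{MSE}}$, and takes the selected scheme to
minimize that. By Eq.~\eqref{eq:bv}, this is the \emph{averaged rule}
\begin{equation}\label{eq:A}
\hP\in\arg\min_P\ \norm{P\theta-y}^2+\sigma^2\rk(P)/t. \tag{A}
\end{equation}
The rules differ, so we treat both. Ties may be broken in any measurable way.

\medskip\noindent\textbf{The Published Bound.}
As in their proof, the MSE of the selected scheme is Eq.~\eqref{eq:bv} with
$a=\theta$ and $m=n$, evaluated at $P=\hP$. The MSE gap is the random variable
\begin{equation}\label{eq:G}
G=\norm{\hP\theta-\theta}^2+\sigma^2\big(\rk(\hP)-k\big)/n .
\end{equation}
Write $L=\ln(1/\alpha)$. Claim~2 of \citet{yeh} asserts that for every
$\alpha<e^{-K/10}$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:B}
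G\le B:=\sigma^2\Big(\frac{1-r}{rn}(k-1)+\frac{40L}{(1-r)n}\Big).
\end{equation}
Note that $\frac{1-r}{rn}=\frac1t-\frac1n$. By rescaling, we take $\sigma=1$ in
all proofs.

\section{MSE GAP OF LEARNED PARAMETER-SHARING}
There are two questions: (a) which bounds hold, and (b) why must
Eq.~\eqref{eq:B} be changed? We answer (a) in Sec.~\ref{s:A} and
Sec.~\ref{s:H}, and (b) in Sec.~\ref{s:false}.

\subsection{Analysis of the Averaged Rule}\label{s:A}
We begin with the corrected theorem, in the setting of the published proof.

\begin{claim}\label{c:main}
Under rule~\eqref{eq:A}, for every $\alpha\in(0,1)$, with probability at least
$1-\alpha$,
\[
G\le\sigma^2\Big(2\,\frac{1-r}{rn}(k-1)+\frac{6K+17L}{(1-r)n}\Big).
\]
\end{claim}
\begin{proof}
Let $j=k-\rk(\hP)\le k-1$. Comparing $\hP$ with $P_\gt$ in~\eqref{eq:A} gives
$\norm{\hP\theta-y}^2\le\norm z^2+j/t$. The inequality $\norm{3a-4b}^2\ge0$
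rearranges to $\norm{a+b}^2\le\frac74\norm a^2+\frac73\norm b^2$. Taking
$a=\hP\theta-y$ and $b=z$,
\[
G\le\frac{49}{12}\norm z^2+j\Big(\frac7{4t}-\frac1n\Big)
\le\frac{49}{12}\norm z^2+(k-1)\Big(\frac2t-\frac2n+\frac1{4v}\Big).
\]
The last step uses $\frac7{4t}>\frac1n$ and $\frac4n\le\frac1t+\frac1v$. Since
$\E e^{v\norm z^2/4}=2^{K/2}$, Markov's inequality gives
$v\norm z^2\le2K\ln2+4L$ with probability at least $1-\alpha$. Finally,
$\frac{49}{6}\ln2+\frac14<6$ and $\frac{49}3<17$.
\end{proof}

We now compare the result with Eq.~\eqref{eq:B}. On the event of
Claim~\ref{c:main}:
\begin{itemize}
\item $G\le2B$ in the \emph{entire published range} $\alpha<e^{-K/10}$, because
there $6K+17L<77L$.
\item $G\le B$, with the \emph{published constants}, whenever
\[
23L\ge6K+(k-1)(1-r)^2/r .
\]
This follows by subtracting the two bounds. For example, it suffices that
$r\ge0.3$ and $\alpha\le e^{-K/3}$, since then $(1-r)^2/r<5/3$.
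\end{itemize}
For $k=1$ the published statement is true under either rule. In that case
$\theta$ is constant, so $\hP\theta=\theta$ and
$G\le\sigma^2(K-1)/n\le B$ surely.

\subsection{Analysis of the Hold-Out Rule}\label{s:H}
Under rule~\eqref{eq:H} the selection also depends on the training noise. The
relevant variance factor is
\[
s^2=\frac1t+\frac4v .
\]

\begin{claim}\label{c:hold}
Under rule~\eqref{eq:H}, for every $\alpha\in(0,1)$, with probability at least
$1-\alpha$,
\[
G\le\sigma^2\Big(\sqrt{k/t}+2\sqrt{K/v}+s\sqrt{2L}\Big)^2
+\sigma^2\,\frac{K-k}{n}.
\]
\end{claim}
\begin{proof}
The point of the range of $\hP$ nearest to $\theta$ is $\hP\theta$. Together
with the optimality of $\hP$, this gives
\[
\norm{\hP\theta-\theta}\le\norm{\hP x-\theta}
\le\norm{\hP x-y}+\norm z\le\norm{P_\gt x-y}+\norm z
\le\norm{P_\gt\xi}+2\norm z=:R .
\]
Let $g\sim\mathcal N(0,I_d)$, $\lambda>0$ and $a=\sqrt d+\lambda$. From
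$\norm g\le a/2+\norm g^2/(2a)$ we get
\begin{equation}\label{eq:mgf}
\E e^{\lambda\norm g}\le e^{\lambda a/2}(1-\lambda/a)^{-d/2}
=e^{\lambda a/2}\big(1+\lambda/\sqrt d\big)^{d/2}
\le e^{\lambda\sqrt d+\lambda^2/2}.
\end{equation}
Apply this to the two independent terms of $R$, with $d=k$ and $d=K$. With
$\mu=\sqrt{k/t}+2\sqrt{K/v}$, we obtain
$\E e^{\lambda(R-\mu)}\le e^{\lambda^2s^2/2}$. Markov's inequality at
$\lambda=\sqrt{2L}/s$ gives $R\le\mu+s\sqrt{2L}$ with probability at least
$1-\alpha$. Now use Eq.~\eqref{eq:G} and $\rk(\hP)\le K$.
\end{proof}

In the published range $K<10L$, we have $\mu\le s\sqrt{2K}\le s\sqrt{20L}$ and
$K/n\le\frac52s^2L$. As $(\sqrt{20}+\sqrt2)^2+\frac52<40$, the claim gives
\[
G\le40\sigma^2L\Big(\frac1t+\frac4v\Big).
\]
To recover Eq.~\eqref{eq:B} itself, put $\rho=v/t$. The claim implies
\[
vG/\sigma^2\le\Big((\sqrt\rho+2)\sqrt K+\sqrt{(2\rho+8)L}\Big)^2+K .
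\]
The right side is at most $40L$, and hence $G\le B$, in both of the following
cases:
\begin{itemize}
\item $r\ge1/2$ and $\alpha\le e^{-K}$. Here $\rho\le1$, and
$(3+\sqrt{10})^2+1<40$.
\item $r>1/17$ and $L\ge49K/(\sqrt{40}-\sqrt{2\rho+8})^2$. Here $\rho<16$, so
the right side is at most $(7\sqrt K+\sqrt{(2\rho+8)L})^2$.
\end{itemize}

\subsection{Necessity of the Correction}\label{s:false}
We next give an instance that meets every hypothesis of the published statement
and violates its conclusion.

\begin{claim}\label{c:false}
Let $K=2$, $A_\gt=I$, $\sigma=1$, $t=1$, $v=10^4$ and $\theta=1.01u$, where
$u=(1,-1)/\sqrt2$. Let $\alpha=0.1<e^{-K/10}$. Under either rule,
$\Pr(G>B)>0.15>\alpha$.
\end{claim}
\begin{proof}
The only projectors are $I$ and $J=I-uu^\top$. If $J$ is selected, then
\[
G=1.0201-1/n>1-1/n+0.004\ln10=B .
\]
The variables $X=u^\top x\sim\mathcal N(1.01,1)$ and
$Y=u^\top y\sim\mathcal N(1.01,10^{-4})$ are independent. Let $\Phi$ be the
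standard normal distribution function.

Rule~\eqref{eq:A} selects $J$ if $Y^2+1<(Y-1.01)^2+2$, that is, if
$2.02Y<2.0201$. This holds when $Y\le1$, which has probability $\Phi(-1)>0.15$.

Rule~\eqref{eq:H} selects $J$ if $Y^2<(X-Y)^2$. This holds when $X<0<Y$, which
has probability $\Phi(-1.01)\Phi(101)>0.15$.
\end{proof}

The example does not rely on having a single training sample. It is unchanged
when $t$, $v$ and $\sigma^2$ are multiplied by a common integer. For the
hold-out rule the failure is much broader, because the coefficient $2s^2$ of
$L$ in Claim~\ref{c:hold} is optimal.

\begin{claim}\label{c:sharp}
Fix $t$, $v$, a scheme $A_\gt$ of rank $k\ge2$, and $0<c<2s^2$. For every
sufficiently small $\alpha$ there is a $\psi_\gt$ such that, under
rule~\eqref{eq:H}, $\Pr(G>c\sigma^2L)>\alpha$.
\end{claim}
\begin{proof}
See Appendix~\ref{a:sharp}.
\end{proof}

As $\alpha\to0$ we have $B/(\sigma^2L)\to40/v$, and $2s^2>40/v$ exactly when
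$r<1/17$. Thus, for the hold-out rule with $k\ge2$ and small $\alpha$,
Eq.~\eqref{eq:B} holds for all $\psi_\gt$ if $r>1/17$ and fails for some
$\psi_\gt$ if $r<1/17$. Since $vs^2\to\infty$ as $r\to0$, no fixed multiple of
$B$ is valid for this rule at all splits.

\section{CONCLUSION}
One comparison with the true scheme, followed by Markov's inequality, controls
the MSE gap of learned parameter-sharing. The bound of \citet{yeh} is false as
stated, but it is correct within a factor of two for the rule that their proof
analyzes. For the bi-level program, the confidence term must also depend on the
size of the training set, and we determined its optimal coefficient.

\medskip\noindent\textbf{Limitations.}
We do not claim that the factor two is optimal, and we have not characterized
all parameters for which Eq.~\eqref{eq:B} holds. One could also define the MSE
by averaging over the selection. The gap is then deterministic, unlike the
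quantity in the published proof. Appendix~\ref{a:avg} proves the bound $2B$ for
that gap under rule~\eqref{eq:H}, and we leave open whether $B$ holds for it.
Finally, $B>4K\sigma^2/n$ throughout the published range, while the MSE without
sharing is $K\sigma^2/n$. Neither $B$ nor our bounds certify a strict advantage
over not sharing.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Devroye and Lugosi(2001)]{devroye}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Feng and Simon(2019)]{feng}
J.~Feng and N.~Simon.
An analysis of the cost of hyper-parameter selection via split-sample
validation, with applications to penalized regression. arXiv:1903.12297, 2019.

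\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}, Chapter~7.
Springer, 2002.

\bibitem[Laurent and Massart(2000)]{laurent}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem[Ravanbakhsh et~al.(2017)]{ravanbakhsh}
S.~Ravanbakhsh, J.~Schneider, and B.~P\'oczos.
Equivariance through parameter-sharing. In \emph{ICML}, 2017.

\bibitem[Rigollet and Tsybakov(2012)]{rigollet}
P.~Rigollet and A.~B. Tsybakov.
Sparse estimation by exponential weighting.
\emph{Statistical Science}, 27(4):558--575, 2012.

\bibitem[van~de Geer(2000)]{geer}
S.~van~de Geer.
\emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem[van~der Linden et~al.(2024)]{linden}
P.~A. van~der Linden, A.~Garc\'ia-Castellanos, S.~Vadgama, T.~P. Kuipers, and
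E.~J. Bekkers.
Learning symmetries via weight-sharing with doubly stochastic tensors.
In \emph{NeurIPS}, 2024.

\bibitem[Wegkamp(2003)]{wegkamp}
M.~Wegkamp.
Model selection in nonparametric regression.
\emph{Annals of Statistics}, 31(1):252--273, 2003.

\bibitem[Yeh et~al.(2022)]{yeh}
R.~A. Yeh, Y.-T. Hu, M.~Hasegawa-Johnson, and A.~G. Schwing.
Equivariance discovery by learned parameter-sharing.
In \emph{AISTATS}, PMLR 151:1527--1545, 2022. arXiv:2204.03640.

\bibitem[Zhou et~al.(2021)]{zhou}
A.~Zhou, T.~Knowles, and C.~Finn.
Meta-learning symmetries by reparameterization. In \emph{ICLR}, 2021.

\end{thebibliography}

\appendix
\section*{APPENDIX}
Neither part of the appendix is needed for Claims~\ref{c:main}--\ref{c:false}.
\begin{itemize}
\item Sec.~\ref{a:sharp} proves the lower bound in Claim~\ref{c:sharp}.
\item Sec.~\ref{a:avg} treats the MSE averaged over the selection.
\end{itemize}

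\section{Proof of Claim~\ref{c:sharp}}\label{a:sharp}
\begin{proof}
We use the standard large-deviation lower bound for an open set, in elementary
form. As $k\ge2$, the range of $P_\gt$ contains a unit vector $u$ with $Ju=0$.
Define
\[
C=\big\{(x,y):\ \norm{Jx-y}<\norm{Px-y}
\text{ for every scheme $P$ with $Pu\ne0$}\big\}.
\]
There are finitely many schemes, so $C$ is open. It is also invariant under
positive scaling. If $p>\max(0,2q)$, then $(pu,qu)\in C$, because
\[
\norm{P(pu)-qu}^2=q^2+p(p-2q)\norm{Pu}^2 .
\]
Take $p=1+1/(ts^2)$, so that $p/2=1-2/(vs^2)$. The quantity
$\kappa=t(p-1)^2+v(q-1)^2$ equals $1/s^2$ at $q=p/2$. Since $c<2s^2$, we can
fix $q<p/2$ with $c\kappa<2$.

Let $\theta=\delta u$ with $\delta=\sqrt{cL+k}$. If $(x,y)\in C$, then
$\hP\theta=0$, and so $G\ge\delta^2-k/n>cL$. For large $\delta$, the set $C$
contains the unit ball of $\mathbb R^{2K}$ centered at $\delta(pu,qu)$. On this
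ball the joint density of $(x,y)$ is at least
$\exp(-\kappa\delta^2/2-O(\delta))$. Hence, for all large $L$,
\[
\Pr(G>cL)\ge\exp\big(-c\kappa L/2-O(\sqrt L)\big)>e^{-L}=\alpha .\qedhere
\]
\end{proof}

\section{Averaging over the Selection}\label{a:avg}
Let $w=rx+(1-r)y$ be the mean of all the data, so that $\hP w$ is the refitted
estimate.

\begin{claim}
Under rule~\eqref{eq:H}, for every $\alpha<e^{-K/10}$,
\[
\E\norm{\hP w-\theta}^2-\E\norm{P_\gt w-\theta}^2\le2B .
\]
\end{claim}
\begin{proof}
Write $a'=(I-J)a$ for any vector $a$. Every scheme satisfies $PJ=JP=J$, so
$\hP$ also minimizes $\norm{Px'-y'}$. The point $\hP w'$ is a convex
combination of $\hP x'$ and $\hP y'$, and $\hP y'$ is at least as close to $y'$
as $\hP x'$ is. Therefore
$\norm{\hP w'-y'}\le\norm{\hP x'-y'}\le\norm{P_\gt\xi'-z'}$, and
\[
\norm{\hP w-\theta}^2
\le\norm{J(w-\theta)}^2+2\norm{P_\gt\xi'-z'}^2+2\norm{z'}^2 .
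\]
The right side has expectation $1/n+2(k-1)/t+4(K-1)/v$. Subtracting $k/n$
leaves at most $2(k-1)(1/t-1/n)+5K/v$. This is at most $2B$ because $K<10L$.
\end{proof}

\end{document}
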